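# EXACT SAMPLING IN ONE WASSERSTEIN NEWTON STEP OF RANDOM LENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Laplacian-adjusted Wasserstein gradient descent (LAWGD) was recently identified as a Newton-type flow for the chi-squared divergence. We show that the flow can be replaced by a single step. If the Newton field is computed once, and each particle follows it for an independent exponential time of mean one, the output has exactly the target law. No other law for the step length has this property. The step is also stable. At rank $r$, its error is bounded by the unresolved part of the *initial* distribution plus a Monte Carlo term, with constants independent of the dimension and the spectral gap. We prove that no such bound holds for the truncated flow. For a learned operator, we bound the sampling error by the training loss, including finitely many particles and Euler discretization. When the score is available, repeated steps remove the approximation floor, and the squared operator error takes the place of the Poincaré constant.

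## 1 INTRODUCTION

Many samplers can be read as optimization methods on the space of probability measures. Langevin diffusion is the gradient method in this picture (Jordan et al., 1998), and it is slow when its generator has small eigenvalues. LAWGD (Chewi et al., 2020) inverts the generator and converges at an exponential rate that does not depend on the target. Anonymous (2026) showed that LAWGD is a Newton flow for the chi-squared divergence, with the Hessian frozen at the target. That work writes the velocity in terms of a fixed *transport operator* and learns a low-rank approximation of it from samples.

The scale-free guarantee has not survived this approximation. The convergence theorems of Xu et al. (2025) and Anonymous (2026) assume that the discarded modes stay small along the whole nonlinear trajectory. The latter theorem also needs a dissipation estimate that the training loss does not supply, and it covers only infinitely many particles in continuous time. This leaves two questions. Newton's method minimizes a quadratic in one step, and the chi-squared divergence is quadratic in the density, so is there a one-step sampler? And does an accurately learned transport operator produce accurate samples, with no hypothesis on the trajectory?

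The answer to the first question is yes, provided that the step length is random. The Newton field solves a continuity equation linearized at the target. Averaging the true continuity equation over an exponential time gives that same equation, so there is no linearization error. Theorem 1 makes this precise for smooth initial laws arbitrarily far from the target.

The second question is then one about a single linear equation. Our main estimate, Theorem 3, bounds the total variation error by the residual of the field, with absolute constants. It contains no Lipschitz constant, dimension or Poincaré constant. We apply it to spectral truncation (Corollary 4), to arbitrary learned factors (Theorem 5) and, in an $L^2$ form, to repeated steps (Theorem 6). The change of algorithm is necessary. Proposition 8 gives targets on which one step is arbitrarily accurate, while the flow with the same exact factors stays at distance $1/5$ forever.

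## 2 PRELIMINARIES

We recall the transport operator and its low-rank approximations, following the notation of Anonymous (2026).

### 2.1 The transport operator

Let $\pi\propto e^{-V}$ be a probability density on $\mathbb R^d$, with $V$ smooth. We write $\pi(f)=\int f\,d\pi$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$, and $\|\cdot\|_1$ to $L^1(\pi)$. The space $H^1$ consists of the functions with $f,\nabla f\in L^2(\pi)$. The adjoint of the gradient and the Langevin operator are
$$
\mathcal D^*v=-\pi^{-1}\nabla\cdot(\pi v),\qquad \mathcal L_0=\mathcal D^*\nabla=-\Delta+\nabla V\cdot\nabla .
$$
We assume that $\pi$ satisfies a Poincaré inequality, with any constant. The transport operator $\mathcal T=\nabla\mathcal L_0^{-1}$ is then bounded on the mean-zero space $L^2_0(\pi)$, and
$$
\langle\mathcal Tg,\nabla f\rangle=\langle g,f\rangle\qquad\text{for all }f\in H^1. \tag{1}
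$$

For a probability density $\rho$, put $u=u_\rho=\rho/\pi-1$. We assume throughout that $\chi^2(\rho\|\pi)=\|u\|^2$ is finite. The *Newton field* is $v_\rho=-\mathcal Tu_\rho$. By elliptic regularity, it is smooth when $\rho$ is smooth. LAWGD is the flow $\partial_t\rho_t+\nabla\cdot(\rho_tv_{\rho_t})=0$, in which this field is recomputed at every instant.

### 2.2 Low-rank factors and the training objective

Whenever eigenvalues appear, we assume that $\mathcal L_0^{-1}$ is compact. Its orthonormal eigenfunctions satisfy $\mathcal L_0\phi_k=\lambda_k\phi_k$, with $0<\lambda_1\le\lambda_2\le\cdots$. Let $\Pi_r$ project onto the first $r$ of them. The best rank-$r$ approximation of $\mathcal T$ is $\mathcal T\Pi_r$.

A learned approximation has the form
$$
\widehat{\mathcal T}f=\sum_{k=1}^r b_k\langle g_k,f\rangle,
$$
with smooth fields $b_k\in L^2(\pi;\mathbb R^d)$ that need not be gradients. Changing the factorization does not change the algorithms below, so we take the $g_k$ orthonormal in $L^2_0(\pi)$. The training objective of Anonymous (2026) is
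$$
\mathcal J_r(\widehat{\mathcal T})=\|\widehat{\mathcal T}\|_{\rm HS}^2-2\operatorname{Tr}(\widehat{\mathcal T}^*\mathcal T).
$$
Its minimum over operators of rank at most $r$ is $\mathcal J_r^*=-\sum_{k\le r}\lambda_k^{-1}$.

## 3 THE NEWTON STEP WITH AN EXPONENTIAL CLOCK

We define the step and show that it is exact (Section 3.1), and we bound the effect of an inexact field (Section 3.2). We then turn to finite rank and finitely many particles (Section 3.3). All proofs are in Appendix A.

### 3.1 Exactness

Fix a smooth field $v$ and a number $\gamma\ge0$. Draw $X_0\sim\rho$ and an independent time $\tau\sim\mathrm{Exp}(1)$, and solve
$$
dX_t=v(X_t)\,dt-\gamma\nabla V(X_t)\,dt+\sqrt{2\gamma}\,dB_t. \tag{2}
$$
The *exponential step* outputs $X_\tau$, or the origin if the path explodes first. We denote the law of the output by $\rho^+$. For $\gamma=0$, eq. (2) is an autonomous ODE, and the step evaluates no density or score. For $\gamma>0$, the step also runs Langevin diffusion for an expected time $\gamma$.

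**Theorem 1** (One-step exactness)**.** *Let $\rho$ be smooth and let $v=-\mathcal Tu_\rho$. For every $\gamma\ge0$, the solution of eq. (2) almost surely does not explode, and $X_\tau\sim\pi$.*

To see why, take $\gamma=0$ and let $\rho_t$ be the law of $X_t$, so that $\rho^+=\int_0^\infty e^{-t}\rho_t\,dt$. Integrating the continuity equation against $e^{-t}$ gives the first equation below. The definition of the Newton field gives the second:
$$
\rho^++\nabla\cdot(\rho^+v)=\rho,\qquad\qquad \pi+\nabla\cdot(\pi v)=\rho .
$$
The proof shows that these two solutions coincide.

The exponential clock also characterizes $\mathcal T$ globally, with no reference to curvature at equilibrium.

**Proposition 2** (Least action)**.** *Let $\rho$ be smooth. Let $(Z_t)_{t\ge0}$ be a random, locally absolutely continuous path, independent of $\tau$, with $Z_0\sim\rho$ and $Z_\tau\sim\pi$. Then*
$$
\mathbb E\int_0^\tau|\dot Z_t|^2dt=\|\mathcal Tu_\rho\|^2+\mathbb E\int_0^\tau|\dot Z_t-v_\rho(Z_t)|^2dt .
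$$

Thus the Newton field is the unique solution of the dynamic transport problem of Benamou & Brenier (2000) when the unit horizon is replaced by an exponential one.

### 3.2 Stability under errors in the field

The Newton field satisfies $u+\mathcal D^*v=0$. For a general field we split the residual into a scalar part and a vector part. Truncation and Monte Carlo errors are small as scalars. Training error is small only as a vector field, and its divergence may be arbitrarily large.

**Theorem 3** (Stability of the exponential step)**.** *Let $v\in L^2(\pi;\mathbb R^d)$ be smooth. Suppose that, in the sense of distributions,*
$$
u_\rho+\mathcal D^*v=q+\mathcal D^*e,\qquad q\in L^1(\pi),\quad e\in L^2(\pi;\mathbb R^d). \tag{3}
$$
*Then, for every $\gamma>0$,*
$$
\mathrm{TV}(\rho^+,\pi)\le\frac12\|q\|_1+\frac{2\|e\|}{\sqrt\gamma}. \tag{4}
$$
*If $e=0$, the bound $\frac12\|q\|_1$ also holds for $\gamma=0$.*

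The size of $v$ does not appear in eq. (4). This matters for multimodal targets, where $\|\mathcal T\|_{\rm op}=\lambda_1^{-1/2}$ can be exponentially large in the barrier height.

### 3.3 Low-rank truncation and the particle algorithm

Given the factors, draw independent pilot particles $X^{(1)},\dots,X^{(M)}\sim\rho$ and held-out target samples $Y_1,\dots,Y_N\sim\pi$. Form the field
$$
\widehat v=-\sum_{k=1}^r\widehat m_kb_k,\qquad
\widehat m_k=\frac1M\sum_{i=1}^Mg_k(X^{(i)})-\frac1N\sum_{j=1}^Ng_k(Y_j). \tag{5}
$$
This is the initial velocity of the sampler of Anonymous (2026). We never update it. Each new particle is drawn from $\rho$ and takes one exponential step along $\widehat v$. Conditionally on $\widehat v$, the outputs are independent with a common law $\rho^+$, and the expectations below are over $\widehat v$. The variance of the estimated moments is
$$
s=\frac1M\sum_{k=1}^r\operatorname{Var}_\rho(g_k)+\frac rN ,
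$$
and we set $s=0$ when exact moments are used.

**Corollary 4** (Spectral truncation)**.** *Let $\widehat{\mathcal T}=\mathcal T\Pi_r$ and $\gamma=0$. Then*
$$
\mathbb E\,\mathrm{TV}(\rho^+,\pi)^2\le\tfrac14\left(\|(I-\Pi_r)u_\rho\|^2+s\right).
$$
*In particular, if $\rho$ is obtained by running Langevin diffusion from $\rho_0$ for a time $t$, then*
$$
\mathbb E\,\mathrm{TV}(\rho^+,\pi)^2\le\tfrac14\left(e^{-2\lambda_{r+1}t}\chi^2(\rho_0\|\pi)+s\right).
$$

The first bound involves the unresolved modes at time zero only. The second is the usual Poincaré bound for Langevin diffusion, with $\lambda_1$ replaced by $\lambda_{r+1}$. One final step therefore removes the $r$ slowest time scales, however slow they are.

**Remark 1** (Reusing the pilot particles)**.** *The pilot particles can be moved too, if each omits itself from the average in eq. (5). Its field is then independent of its starting point, so its marginal law obeys the same bounds with $M-1$ in place of $M$.*

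## 4 SAMPLING WITH A LEARNED OPERATOR

We now allow arbitrary factors, whether kernel-based or neural, and consider one step (Section 4.1) or several (Section 4.2). Their accuracy enters only through
$$
\varepsilon^2:=\lambda_{r+1}^{-1}+\mathcal J_r(\widehat{\mathcal T})-\mathcal J_r^* ,
$$
the first neglected relaxation time plus the excess population loss. The results also hold with any other positive upper bound $\varepsilon$ on $\|\mathcal T-\widehat{\mathcal T}\|_{\rm op}$.

### 4.1 A single step

**Theorem 5** (Training loss controls sampling error)**.** *Let $\widehat v$ be given by eq. (5), and put $a^2=\varepsilon^2(\chi^2(\rho\|\pi)+s)$.*

*(i) With the score. For every $\gamma>0$, the step in eq. (2) along $\widehat v$ satisfies*
$$
\mathbb E\,\mathrm{TV}(\rho^+,\pi)\le\tfrac12\sqrt s+2a/\sqrt\gamma .
$$

*(ii) From samples alone. Suppose that $\nabla V\in L^2(\pi)$ and $\kappa:=\int|\Delta\pi|\,dx<\infty$. Use instead the equation $dX_t=\widehat v(X_t)\,dt+\sqrt{2\gamma}\,dB_t$. Then*
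$$
\mathbb E\,\mathrm{TV}(\rho^+,\pi)\le\tfrac12\sqrt s+2a/\sqrt\gamma+\tfrac12\kappa\gamma .
$$
*For $\gamma=(2a/\kappa)^{2/3}$, the right side is at most $\frac12\sqrt s+3(\kappa a^2)^{1/3}$.*

*(iii) In discrete time. In the setting of (ii), let $\widehat v$ be bounded and Lipschitz. Run the Euler–Maruyama scheme with step $\eta$, shortening the last step so that it ends at $\tau$. This takes at most $1+1/\eta$ steps on average, and it increases the error by at most*
$$
\tfrac12\operatorname{Lip}(\widehat v)\sqrt{d\eta+\eta^2\|\widehat v\|_\infty^2/(2\gamma)} .
$$

Parts (ii) and (iii) describe an implementable sampler that uses only the learned factors and Gaussian noise. Every dependence is polynomial, including that on the Lipschitz constant. For a standard Gaussian target, $\kappa\le\sqrt{2d}$.

### 4.2 Repeated steps

In high dimension, $\chi^2(\rho\|\pi)$ may be exponentially large. When the score is available, repeating the step makes the dependence on it logarithmic. For this we add a scalar noise along the field lines:
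$$
dX_t=\left(v-\tfrac12(\mathcal D^*v)\,v-\gamma\nabla V\right)(X_t)\,dt+v(X_t)\circ dW_t+\sqrt{2\gamma}\,dB_t. \tag{6}
$$
Here $W$ is a one-dimensional Brownian motion independent of $B$, and the integral is of Stratonovich type.

In each round, we compute $v=\widehat v$ from eq. (5) and run eq. (6) for an exponential time. Each round uses $M$ new pilot particles, which have passed through the earlier rounds without influencing them. Let $\rho_n$ be the law of a particle after $n$ rounds, conditionally on the fields.

**Theorem 6** (Geometric convergence without an approximation floor)**.** *Take $\gamma=2\varepsilon^2$. No path explodes, almost surely, and with exact moments*
$$
\chi^2(\rho_n\|\pi)\le4^{-n}\chi^2(\rho_0\|\pi).
$$
*With estimated moments and $\sum_kg_k^2\le G$,*
$$
\left(\mathbb E\,\chi^2(\rho_n\|\pi)\right)^{1/2}\le2^{-n}\chi^2(\rho_0\|\pi)^{1/2}+5\sqrt{G/M+r/N}.
$$

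The operator error need not be small, and it causes no bias. With exact moments, accuracy $\delta$ requires a total Langevin time of order $\varepsilon^2\log(\chi^2(\rho_0\|\pi)/\delta)$. For exact factors, $\varepsilon^2=\lambda_{r+1}^{-1}$. This time scale cannot be improved in general. If the $r+1$ slowest modes of a Gaussian target are coordinates, the last of them evolves by Langevin diffusion alone.

## 5 RELATED WORK AND DISCUSSION

**Guarantees for preconditioned particle flows.** Chewi et al. (2020) prove exponential convergence of the ideal flow. For truncations, Xu et al. (2025) and Anonymous (2026) assume a bound on $\sup_t\|(I-\Pi_r)u_{\rho_t}\|$. Teolis & de Hoop (2026) avoid this assumption for a smoothed variant with exact eigenfunctions on compact manifolds. Their $W_1$ bound decays as a negative power of $\log M$, with target-dependent constants. Banerjee & Kim (2026) obtain finite-particle rates for Langevin-regularized Stein variational gradient descent, governed by the log-Sobolev constant. Koehler et al. (2024) show that Langevin diffusion mixes at a higher-order spectral gap when it starts from target samples. Corollary 4 gives this exponent from any start with finite chi-squared divergence.

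**Exact transport from a Poisson equation.** Dacorogna & Moser (1990) turn a solution of a divergence equation into a transport map by dividing by an interpolated density, and Rozen et al. (2021) use this for generative modeling. That velocity depends on time and requires pointwise densities. Cao & Vanden-Eijnden (2022) use autonomous Poisson flows for importance sampling, with weights computed along trajectories. The exponential step with $\gamma=0$ needs neither densities nor weights.

**Exponential clocks.** The balance equation for the law at an exponential time is classical. It is the constraint on discounted occupation measures in stochastic control (Kurtz & Stockbridge, 1998), and it underlies regenerative samplers (Wang et al., 2021). The closest precedent for Theorem 1 is Cox et al. (2011), who construct one-dimensional martingale diffusions with a prescribed law at an exponential time. Our contributions are the identification of this equation with the Wasserstein Newton equation and the resulting error theory.

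**Tools.** Theorem 5 plays the role for transport operators that Chen et al. (2023) plays for scores. The Girsanov argument in part (iii) follows Dalalyan (2017). The passage from Hilbert–Schmidt loss to operator norm is the reverse Eckart–Young argument of Gu (2015). The extra noise in eq. (6) is the streamline diffusion of Brooks & Hughes (1982). Position-dependent diffusion as a preconditioner in its own right is studied by Cui et al. (2024).

## 6 EXAMPLES

Two one-dimensional constructions show that both the exponential clock and the freezing of the field matter.

**Example 1. Other step lengths.** Use the quantile coordinate $y=F_\pi(x)$, in which the target is uniform. To the left of the support of $\rho$, the Newton field is $\dot y=-y$. A particle starting near $y=1$ therefore reaches about $e^{-\tau}$, which is uniform precisely when $\tau$ is exponential.

**Proposition 7** (Uniqueness of the clock)**.** *Fix a target on $\mathbb R$ and take $\gamma=0$. Let $\sigma\ge0$ be an independent time whose law does not depend on $\rho$. If following $v_\rho$ for the time $\sigma$ yields $\pi$ for every smooth, compactly supported $\rho$, then $\sigma\sim\mathrm{Exp}(1)$.*

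**Example 2. The truncated flow.** The flow stops as soon as its moments match those of the target. It can achieve this by pushing a tiny amount of mass into a region where an eigenfunction is large, while the bulk remains wrong.

**Proposition 8** (Failure of the truncated flow)**.** *For every $\delta\in(0,1/25]$, there are a smooth target on $\mathbb R$ with Gaussian tails and a smooth density $\rho_0$ such that*
$$
\tfrac12\le\rho_0/\pi\le\tfrac32,\qquad\|(I-\Pi_1)u_{\rho_0}\|\le\delta,
$$
*but the flow with velocity $-\mathcal T\Pi_1u_{\rho_t}$ satisfies $\mathrm{TV}(\rho_t,\pi)\ge1/5$ for all $t\ge0$.*

By Corollary 4, one exponential step along the initial velocity of this same flow has error at most $\delta/2$.

## 7 CONCLUDING REMARKS

With an exponential step length, the Wasserstein Newton method has the defining property of Newton's method on a quadratic: it terminates in one step. As a result, errors from rank, training and finite samples enter through the residual of a linear equation and are not amplified by a nonlinear evolution.

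Some costs lie outside these results. One step means one evaluation of the operator, but the field must still be integrated. The Euler bound depends on its size and Lipschitz constant, which can be large for metastable targets. We do not discretize eq. (6). Finally, we take the excess loss as given and do not bound the data or optimization effort needed to make it small.

## REFERENCES

Anonymous. Tangent-space preconditioning of Wasserstein gradient flows for particle sampling. Under review at ICLR 2027, 2026.

S. Banerjee and D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827, 2026.

J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numerische Mathematik*, 84, 2000.

A. N. Brooks and T. J. R. Hughes. Streamline upwind/Petrov–Galerkin formulations for convection dominated flows with particular emphasis on the incompressible Navier–Stokes equations. *Computer Methods in Applied Mechanics and Engineering*, 32, 1982.

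Y. Cao and E. Vanden-Eijnden. Learning optimal flows for non-equilibrium importance sampling. In *NeurIPS*, 2022.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang. Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions. In *ICLR*, 2023.

S. Chewi, T. Le Gouic, C. Lu, T. Maunu, and P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. In *NeurIPS*, 2020.

A. M. G. Cox, D. Hobson, and J. Obłój. Time-homogeneous diffusions with a given marginal at a random time. *ESAIM: Probability and Statistics*, 15, 2011.

T. Cui, X. Tong, and O. Zahm. Optimal Riemannian metric for Poincaré inequalities and how to ideally precondition Langevin dynamics. arXiv:2404.02554, 2024.

B. Dacorogna and J. Moser. On a partial differential equation involving the Jacobian determinant. *Annales de l'IHP, Analyse non linéaire*, 7, 1990.

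A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *Journal of the Royal Statistical Society B*, 79, 2017.

M. Gu. Subspace iteration randomization and singular value problems. *SIAM Journal on Scientific Computing*, 37, 2015.

R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM Journal on Mathematical Analysis*, 29, 1998.

F. Koehler, H. Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.

T. G. Kurtz and R. H. Stockbridge. Existence of Markov controls and characterization of optimal Markov controls. *SIAM Journal on Control and Optimization*, 36, 1998.

N. Rozen, A. Grover, M. Nickel, and Y. Lipman. Moser flow: Divergence-based generative modeling on manifolds. In *NeurIPS*, 2021.

T. Teolis and M. V. de Hoop. Target-adapted Green–Bessel SVGD: Uniform-in-time propagation of chaos and last-iterate consistency. arXiv:2609.08122, 2026.

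A. Q. Wang, M. Pollock, G. O. Roberts, and D. Steinsaltz. Regeneration-enriched Markov processes with application to Monte Carlo. *Annals of Applied Probability*, 31, 2021.

Y. Xu, F. Li, M. Fujisawa, X. Cheng, Y. Marzouk, and I. Ishikawa. Generative modeling through Koopman spectral analysis: An operator-theoretic perspective. arXiv:2512.18837, 2025.

## APPENDIX

## A PROOFS OF MAIN RESULTS

Fix a smooth, compactly supported function $\omega$ with $0\le\omega\le1$ and $\omega=1$ near the origin, and put $\omega_k(x)=\omega(x/k)$. Then $\omega_k\to1$ pointwise and $\nabla\omega_k\to0$ uniformly. We write $\zeta$ for the explosion time.

Equation (3) means that
$$
\langle u,f\rangle+\langle v,\nabla f\rangle=\langle q,f\rangle+\langle e,\nabla f\rangle \tag{7}
$$
for all $f\in C_c^\infty$. By cutting off and mollifying, this extends to every bounded $f\in H^1$. Taking $f=1$ gives $\pi(q)=0$. Hence $|\langle q,f\rangle|\le\frac12\|q\|_1$ for every measurable $f$ with $0\le f\le1$.

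### A.1 Proof of Theorems 1 and 3

*Proof.* Let $\varphi$ be smooth with $0\le\varphi\le1$, and define
$$
f(x)=\mathbb E_x\int_0^\zeta e^{-t}\varphi(X_t)\,dt. \tag{8}
$$
Then $0\le f\le1$ and $\rho(f)=\mathbb E[\varphi(X_\tau);\,\tau<\zeta]\le\rho^+(\varphi)$. Total variation is the supremum of $\pi(\varphi)-\rho^+(\varphi)$ over such $\varphi$. It therefore suffices to bound $|\rho(f)-\pi(\varphi)|$ by the right side of eq. (4).

*The case $\gamma=0$, $e=0$.* Let $\Phi_t$ be the local flow of $v$, and put $p=\omega_k\pi$. For all sufficiently small $t\ge0$ and all $x$ in the compact support of $p$,
$$
f(x)=\int_0^te^{-t'}\varphi(\Phi_{t'}x)\,dt'+e^{-t}f(\Phi_tx).
$$
Integrate this against $p$. The last term becomes $e^{-t}\int fp_t\,dx$, where $p_t=(\Phi_t)_\#p$. For small $t$, the density $p_t$ is smooth in $(t,x)$ and supported in a fixed compact set, and $\partial_tp_t|_{t=0}=-\nabla\cdot(pv)$. We may therefore differentiate at $t=0$, with no regularity of $f$, to get
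$$
\pi(\omega_k\varphi)=\int f\,\bigl(p+\nabla\cdot(pv)\bigr)\,dx=\bigl\langle f,\ \omega_k(1-\mathcal D^*v)+v\cdot\nabla\omega_k\bigr\rangle .
$$
Both $v$ and $\mathcal D^*v=q-u$ are $\pi$-integrable. Letting $k\to\infty$ gives
$$
\pi(\varphi)=\langle f,1+u-q\rangle=\rho(f)-\langle q,f\rangle,
$$
which proves the bound.

*The case $\gamma>0$.* We may assume that $\|q\|_1\le2$ and $\|e\|\le\sqrt\gamma$, since otherwise the bound exceeds one. Let $f_n$ be the classical solution of
$$
f_n+\gamma\mathcal L_0f_n-v\cdot\nabla f_n=\varphi \tag{9}
$$
in the ball of radius $n$, with zero boundary values. Extend it by zero to an element of $H^1$. By the Feynman–Kac formula, $f_n$ is given by eq. (8) with the exit time of the ball in place of $\zeta$. Thus $0\le f_n\uparrow f$. Testing eq. (9) with $f_n$ gives
$$
\gamma\|\nabla f_n\|^2=\langle\varphi,f_n\rangle-\|f_n\|^2+\tfrac12\langle v,\nabla(f_n^2)\rangle .
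$$
We control the last term by applying eq. (7) to $f_n^2$ and using $u\ge-1$:
$$
\langle v,\nabla(f_n^2)\rangle=\langle q-u,f_n^2\rangle+2\langle e,f_n\nabla f_n\rangle\le1+\|f_n\|^2+2\|e\|\,\|\nabla f_n\| .
$$
Since $\varphi f_n-\frac12f_n^2\le\frac12$, the number $y=\sqrt\gamma\,\|\nabla f_n\|$ satisfies $y^2\le1+y$. Hence $y\le2$. It follows that $f_n\to f$ weakly in $H^1$ and $\|\nabla f\|\le2/\sqrt\gamma$.

Now test eq. (9) with $\omega_k$, let $n\to\infty$, and then let $k\to\infty$. The term $\gamma\langle\nabla f,\nabla\omega_k\rangle$ vanishes in the limit, which leaves $\pi(\varphi)=\pi(f)-\langle v,\nabla f\rangle$. Together with eq. (7), this gives
$$
\rho(f)-\pi(\varphi)=\langle u,f\rangle+\langle v,\nabla f\rangle=\langle q,f\rangle+\langle e,\nabla f\rangle. \tag{10}
$$
The bound on $\|\nabla f\|$ now proves Theorem 3.

For Theorem 1, eq. (1) allows us to take $q=0$ and $e=0$. Thus $\mathbb E[\varphi(X_\tau);\,\tau<\zeta]=\pi(\varphi)$ for all $\varphi$ as above. The choice $\varphi=1$ gives $\mathbb E e^{-\zeta}=0$. Hence $\zeta=\infty$ almost surely, and $X_\tau\sim\pi$. □

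### A.2 Proof of Proposition 2

*Proof.* Write $v=v_\rho$. For $F\ge0$, independence of $\tau$ gives
$$
\mathbb E\int_0^\tau F(Z_t)\,dt=\int_0^\infty e^{-t}\,\mathbb EF(Z_t)\,dt=\mathbb EF(Z_\tau)=\pi(F). \tag{11}
$$
In particular, $\mathbb E\int_0^\tau|v(Z_t)|^2dt=\|v\|^2<\infty$. If the action is infinite, both sides of the claim are infinite, so assume that it is finite. For $f\in C_c^\infty$, eq. (1) gives
$$
\mathbb E\int_0^\tau\dot Z_t\cdot\nabla f(Z_t)\,dt=\pi(f)-\rho(f)=\langle v,\nabla f\rangle .
$$
Since $C_c^\infty$ is dense in $H^1$, we can let $\nabla f\to v$ in $L^2(\pi)$. By eq. (11) and Cauchy–Schwarz, $\mathbb E\int_0^\tau\dot Z_t\cdot v(Z_t)\,dt=\|v\|^2$. Expanding the square completes the proof. □

### A.3 Proof of Corollary 4

*Proof.* For any factors, define
$$
z=\sum_{k=1}^r\bigl(\widehat m_k-\langle g_k,u\rangle\bigr)g_k .
$$
Orthonormality of the $g_k$ and independence of the samples give
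$$
\widehat v=-\widehat{\mathcal T}(u+z),\qquad\mathbb Ez=0,\qquad\mathbb E\|z\|^2=s. \tag{12}
$$
For $\widehat{\mathcal T}=\mathcal T\Pi_r$, eq. (3) holds with $e=0$ and $q=(I-\Pi_r)u-z$. The two terms of $q$ are orthogonal, and $\|q\|_1\le\|q\|$. Theorem 3, applied conditionally on $\widehat v$, gives the first claim. The second follows from $u_\rho=e^{-t\mathcal L_0}u_{\rho_0}$. □

### A.4 Proof of Theorem 5

*Proof.* We first show that
$$
\|\mathcal T-\widehat{\mathcal T}\|_{\rm op}\le\varepsilon. \tag{13}
$$
For $n>r+1$, put $A=\mathcal T\Pi_n$ and $B=\widehat{\mathcal T}\Pi_n$. The nonzero singular values of $A$ are $\lambda_j^{-1/2}$ for $j\le n$. Since $B$ has rank at most $r$, Weyl's inequality gives $\sigma_j(A-B)\ge\sigma_{j+r}(A)$. Summing the squares over $j\ge2$, we obtain
$$
\|A-B\|_{\rm op}^2\le\|A-B\|_{\rm HS}^2-\sum_{j=r+2}^n\lambda_j^{-1}
=\|B\|_{\rm HS}^2-2\operatorname{Tr}(B^*A)+\sum_{j=1}^{r+1}\lambda_j^{-1}.
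$$
As $n\to\infty$, the right side tends to $\varepsilon^2$ and $A-B$ converges strongly to $\mathcal T-\widehat{\mathcal T}$. This proves eq. (13).

(i) By eqs. (1) and (12), the field $\widehat v$ satisfies eq. (3) with
$$
q=-z,\qquad e=(\mathcal T-\widehat{\mathcal T})(u+z). \tag{14}
$$
We have $\mathbb E\|q\|_1\le\sqrt s$ and $\mathbb E\|e\|^2\le\varepsilon^2(\|u\|^2+s)=a^2$. Now apply Theorem 3.

(ii) The dynamics are those of eq. (2) with $v=\widehat v+\gamma\nabla V$. Since $\mathcal D^*\nabla V=\Delta\pi/\pi$, this adds $\gamma\Delta\pi/\pi$ to $q$, and so adds at most $\gamma\kappa$ to $\|q\|_1$. For the stated $\gamma$, the last two terms of the bound sum to $\frac32(4\kappa a^2)^{1/3}\le3(\kappa a^2)^{1/3}$.

(iii) Condition on $\widehat v$ and on $\tau=T$. Let $\bar X$ be the continuous interpolation of the Euler scheme, and let $\underline t$ be the last grid time before $t$. The drifts are bounded, so Girsanov's theorem applies. The relative entropy of the law of $\bar X$ with respect to that of the diffusion is
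$$
\frac1{4\gamma}\,\mathbb E\int_0^T|\widehat v(\bar X_t)-\widehat v(\bar X_{\underline t})|^2dt
\le\frac{T\operatorname{Lip}(\widehat v)^2}{4\gamma}\left(\eta^2\|\widehat v\|_\infty^2+2\gamma d\eta\right).
$$
Average over $T$, using $\mathbb E\tau=1$, and apply data processing and Pinsker's inequality. The expected number of steps is $\mathbb E\lceil\tau/\eta\rceil\le1+1/\eta$. □

### A.5 Proof of Theorem 6

*Proof.* Consider one round, with a smooth field $v\in L^2(\pi;\mathbb R^d)$ that satisfies eq. (3) for some $q\in L^2(\pi)$. We show that there is no explosion and that
$$
\|u_{\rho^+}\|\le2\|q\|+\|e\|/\sqrt{2\gamma}. \tag{15}
$$

The generator of eq. (6) is
$$
\mathcal Gf=v\cdot\nabla f-\gamma\mathcal L_0f-\tfrac12\mathcal D^*\bigl(v\,(v\cdot\nabla f)\bigr).
$$
Let $\varphi$ be smooth and bounded. Let $f_n$ solve $f_n-\mathcal Gf_n=\varphi$ in the ball of radius $n$ with zero boundary values, extended by zero. As before, $f_n$ converges pointwise and boundedly to the function $f$ in eq. (8). Testing with $f_n$ and completing the square gives
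$$
\tfrac12\|f_n\|^2+\gamma\|\nabla f_n\|^2+\tfrac12\|f_n-v\cdot\nabla f_n\|^2=\langle\varphi,f_n\rangle. \tag{16}
$$
Thus $\|f_n\|\le2\|\varphi\|$ and $\gamma\|\nabla f_n\|^2\le\frac12\|\varphi\|^2$, and $v\cdot\nabla f_n$ is bounded in $L^2(\pi)$. These bounds pass to $f$. Taking weak limits, we obtain for every compactly supported $p\in H^1$
$$
\langle f-v\cdot\nabla f,p\rangle+\gamma\langle\nabla f,\nabla p\rangle+\tfrac12\langle v\cdot\nabla f,v\cdot\nabla p\rangle=\langle\varphi,p\rangle. \tag{17}
$$
Note that $\|v\cdot\nabla\omega_k\|\to0$, because $v\in L^2(\pi)$.

First take $\varphi=1$. The bounded function $h=1-f$ satisfies eq. (17) with right side zero. Choose $p=\omega_kh$ and let $k\to\infty$. This gives eq. (16) for $h$ with right side zero, so $h=0$ almost everywhere. Since $h(x)=\mathbb E_xe^{-\zeta}$ and $\rho$ has a density, there is no explosion.

For general $\varphi$, choose $p=\omega_k$ and let $k\to\infty$. This gives $\pi(\varphi)=\pi(f)-\langle v,\nabla f\rangle$, so eq. (10) holds again. Therefore
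$$
|\rho^+(\varphi)-\pi(\varphi)|\le\left(2\|q\|+\|e\|/\sqrt{2\gamma}\right)\|\varphi\| ,
$$
and eq. (15) follows by duality.

Apply this in each round with the decomposition in eq. (14). For $\gamma=2\varepsilon^2$, eq. (13) yields
$$
\|u_{\rho_{n+1}}\|\le2\|z_n\|+\tfrac12\|u_{\rho_n}+z_n\|\le\tfrac12\|u_{\rho_n}\|+\tfrac52\|z_n\| .
$$
With exact moments, $z_n=0$. Otherwise, the error of the new pilot average is centered conditionally on the earlier fields and the target samples. Hence $\mathbb E\|z_n\|^2\le G/M+r/N$. Minkowski's inequality and a geometric sum finish the proof. □

### A.6 Proof of Proposition 7

*Proof.* In one dimension, $(\pi v_\rho)'=\rho-\pi$. Square integrability fixes the constant of integration, so $\pi v_\rho=F_\rho-F_\pi$, where $F$ denotes the distribution function. In the coordinate $y=F_\pi(x)$, the dynamics are $\dot y=F_\rho(x)-y$.

Fix $c\in(0,1)$ and take $\rho$ supported in $\{y>c\}$. Then $\dot y=-y$ on $(0,c]$. Let $T_c\in[0,\infty]$ be the hitting time of $c$. For $t>0$, we have $y_\sigma<ce^{-t}$ if and only if $\sigma>T_c+t$. Every exact clock therefore satisfies
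$$
\mathbb P(\sigma>T_c+t)=ce^{-t}.
$$
By Theorem 1 this applies to $\tau$, for which it reads $\mathbb Ee^{-T_c}=c$. Thus $T_c\to0$ in probability as $c\to1$. In the limit, $\mathbb P(\sigma>t)=e^{-t}$ at every continuity point $t>0$, and hence for all $t\ge0$. □

### A.7 Proof of Proposition 8

*Proof.* We prescribe the first eigenfunction in the quantile coordinate and build the target from it. Let $S(y)=\operatorname{sign}(y-\frac12)$. Choose a smooth function $Q:(0,1)\to\mathbb R$, odd about $\frac12$, with the following properties:

1. $Q'>0$, $\int_0^1Q^2=1$, and $\|Q-S\|_{L^2(0,1)}\le\delta$.
2. $Q(1-z)\ge z^{-1/4}$ for $z_0\le z\le z_1$.
3. Near $0$ and $1$, $Q$ is a constant multiple of the standard Gaussian quantile function.

Because $z^{-1/4}$ is square integrable, we can fix a small $z_1\le(\delta/4)^4$, depending only on $\delta$, such that $Q$ exists for every $z_0\in(0,z_1)$. We choose $z_0$ below.

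*The target.* Put
$$
j(y)=\int_y^1Q,\qquad P=\sqrt{j/Q'},\qquad x(y)=\int_{1/2}^y\frac{dy'}{P(y')}.
$$
Then $0<j\le\frac12$. Let $\pi$ be the law of $x(y)$ for uniform $y$, so that $\pi(x(y))=P(y)$. By property 3, $x(y)$ is a translate of the Gaussian quantile function near each endpoint. Thus $\pi$ is smooth and positive on $\mathbb R$, with Gaussian tails and discrete spectrum. The function $\phi(x(y))=Q(y)$ satisfies
$$
\mathcal L_0\phi=-\frac{d}{dy}\left(P^2Q'\right)=-j'=Q .
$$
It has exactly one zero, so Sturm's oscillation theorem gives $\phi=\phi_1$ and $\lambda_1=1$.

*The initial law.* Take $u_0=-\frac12\widetilde S$, where $\widetilde S$ is smooth, odd about $\frac12$, bounded by one, and within $\delta$ of $S$ in $L^2(0,1)$. Then
$$
\|(I-\Pi_1)u_0\|\le\tfrac12\|\widetilde S-Q\|\le\delta,\qquad\rho_0(y<\tfrac12)\ge\tfrac34-\tfrac\delta2 .
$$

*The flow.* In the quantile coordinate, the rank-one flow is $\dot y=-\rho_t(\phi)\,j(y)$. Let $\Psi_\theta$ be the flow of $j$. Then $\rho_t=(\Psi_{\theta(t)})_\#\rho_0$, where
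$$
\dot\theta=-m(\theta),\qquad\theta(0)=0,\qquad m(\theta)=\int_0^1Q(\Psi_\theta y)\,(1+u_0(y))\,dy .
$$
This system is well posed, because $\phi'$ is smooth and constant in the tails. Moreover, $m(0)<0$.

For $z=1-y\in[z_0,z_1]$, monotonicity of $Q$ gives $j(1-z)\ge z^{3/4}$. Along $\Psi_\theta$, the quantity $z^{1/4}$ therefore decreases at speed at least $\frac14$ in this range. By $\theta=\delta$, every point that started with $z\le z_1$ has $z\le z_0$. All other points satisfy $Q(\Psi_\delta y)\ge Q(y)$. Hence
$$
m(\delta)\ge\tfrac12z_1z_0^{-1/4}-\tfrac32,
$$
which is positive once $z_0$ is small enough. It follows that $0\le\theta(t)<\delta$ for all $t$.

Since $j\le\frac12$, no particle ever moves by more than $\delta/2$ in $y$. At most $\frac34\delta$ of the mass crosses the median, so
$$
\mathrm{TV}(\rho_t,\pi)\ge\rho_t(y<\tfrac12)-\tfrac12\ge\tfrac14-\tfrac54\delta\ge\tfrac15 . \qquad\square
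$$
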